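\documentclass[12pt]{article}

\usepackage{indentfirst}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\one}{\mathbf{1}}

\title{Bounding the decreasing impatience created by aggregating time preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent
{\bf Abstract.} A group that averages the discount functions of its members may exhibit strictly decreasing impatience (DI) although none of them does. Jackson and Yariv \cite{JY} proved this for exponential discounters, and Anchugina, Ryan and Slinko \cite{ARS} showed that Prelec's \cite{Prelec} index of DI of a group equals a weighted average of the individual indices plus a non-negative premium $Q$. We determine how large this premium can be in total. Suppose that the $n$ members have twice continuously differentiable discount functions with positive time preference rates, any two of which cross at most $s-1$ times, and let $r$ be the rate of the group. We prove that the supremum of $\int_0^\infty\sqrt{rQ}\,dt$, over all such discount functions and all weights, is exactly $\pi(\lambda_s(n)-1)$, where $\lambda_s(n)$ is the maximal length of a Davenport--Schinzel sequence. The supremum is $\pi(n-1)$ for members from one DI class and $2\pi(n-1)$ for members from comparable classes. If the individual indices may cross once, it grows like $2\pi n\alpha(n)$, where $\alpha$ is the inverse Ackermann function. We also find the best bound on $\int_0^\infty r^{1-\gamma}Q^\gamma\,dt$ for every $\gamma>0$ for which there is a finite one.

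A second sharp inequality, which needs no differentiability, limits the number of non-overlapping periods over which the impatience of a group can decrease by a given factor more than that of every member.

\newpage

\section{Introduction}

People who decide together seldom agree on how to discount the future. A common compromise is to use a weighted average, or mixture, of their discount functions. The same mixture describes one person who does not know which discount function applies to her \cite{Sozou,Weitzman}. It has long been understood that mixing pushes preferences towards decreasing impatience (DI). Jackson and Yariv \cite{JY} showed that a mixture of different exponential discount functions is always present-biased. Anchugina, Ryan and Slinko \cite{ARS} extended this to members whose degrees of DI can be ranked in the sense of Prelec \cite{Prelec}: if their discount functions are distinct, the group is strictly more DI than its least DI member. For arbitrary smooth discount functions they found that the index of DI of the group is a weighted average of the individual indices plus a non-negative term. We call this term the {\em DI premium}. Related effects of heterogeneity are studied in \cite{GZ,EWZ,CEM}.

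These results give the direction of the effect. To judge how much of a group's present bias can be blamed on aggregation, one also needs to know its possible size.

Consider a fund with two equally weighted trustees who discount at constant rates of 2\% and 6\%. Their joint rate starts at 4\% and falls towards 2\%, because the patient trustee accounts for more and more of the value of a reward as it recedes into the future. DI is created by this transfer of influence, and it fades once the transfer is nearly complete. If the trustees' rates depend on the horizon and cross each other, influence can flow back and DI is created again. In a group of $n$ people, influence can flow within $n(n-1)/2$ pairs at once, and members who never become dominant also contribute to the premium. Adding up the pairs gives only a bound that is quadratic in $n$.

This paper has two main results. The first, Theorem~\ref{main}, gives the exact supremum of the total premium when the discount functions are smooth and any two time preference rates cross at most $s-1$ times. The supremum is taken over discount functions and weights. It equals an explicit constant times $\lambda_s(n)-1$, where $\lambda_s(n)$ is the function that Davenport and Schinzel \cite{DS} introduced to count the pieces of an upper envelope. Under the comparability assumption of \cite{ARS} the supremum is linear in $n$, and exactly twice as large as for time-consistent members. As soon as the individual indices of DI may cross once, no linear bound holds, although for each fixed $s$ the growth is only slightly faster than linear. It follows that the premium is transient. Outside a set of dates that accounts for a bounded amount of discounting, it is less than any given fraction of the group's rate.

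The second result, Theorem~\ref{main2}, concerns quantities that can be elicited from finitely many choices, and it needs no differentiability. Take a period, and ask by what factor the compensation required for waiting falls from its first half to its second. Under the corresponding restriction on crossings, we prove a sharp inequality for the amounts by which this factor for the group can exceed the factors of all its members. In particular, $\lambda_s(n)-1$ is the greatest number of non-overlapping periods on which the excess can be made arbitrarily large.

\section{Preliminaries}

This section collects the combinatorial notions that we need and fixes the model of time preference. The facts quoted in it are known.

\subsection{Crossings and Davenport--Schinzel sequences}

A real function on an interval, or a finite real sequence, has {\em at most $k$ runs} if there are no $k+1$ points, taken in increasing order, at which its values are non-zero and alternate in sign. For $k=0$ this means that it vanishes identically. Two functions {\em cross at most $k$ times} if their difference has at most $k+1$ runs. Monotonicity is always meant in the weak sense. Throughout, $n\geq2$, $s\geq1$ and $N=\{1,\ldots,n\}$.

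\begin{definition}\label{order}
Positive functions $f_1,\ldots,f_n$ on an interval have {\em order $s$} if, for all $i\neq j$, the interval can be cut into at most $s$ subintervals, with neighbours sharing an endpoint, on each of which $f_i/f_j$ is monotone.
\end{definition}

\begin{definition}[\cite{DS}]
A sequence $u_1,\ldots,u_m$ of elements of $N$ is a {\em Davenport--Schinzel sequence of order $s$} if adjacent terms are different and it has no alternating subsequence $i,j,i,j,\ldots$ of length $s+2$ with $i\neq j$. The maximal length of such a sequence is denoted by $\lambda_s(n)$.
\end{definition}

One has $\lambda_1(n)=n$, $\lambda_2(n)=2n-1$ and $\lambda_s(2)=s+1$. Hart and Sharir \cite{HS} discovered that $\lambda_3$ is not linear. More precisely,
\[
\lambda_3(n)=2n\alpha(n)+O(n),
\]
where the inverse Ackermann function $\alpha(n)$ tends to infinity extremely slowly. For each fixed $s$ we have $\lambda_s(n)=O(n\log^*n)$, where $\log^*$ is the iterated logarithm. See Pettie \cite{Pettie} for these estimates and their history. Our main proofs use only the definition of $\lambda_s$ and the values of $\lambda_1$ and $\lambda_2$.

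\subsection{Preferences}

As in \cite{FR,ARS}, an outcome $x$ received at time $t\geq0$ has utility $D(t)u(x)$. The {\em discount function} $D\colon[0,\infty)\to(0,1]$ is continuous and strictly decreasing, with $D(0)=1$ and $D(t)\to0$ as $t\to\infty$. Following Prelec \cite{Prelec}, $D$ is {\em DI} if $\ln D$ is convex. We write $D_1\succcurlyeq_{DI}D_2$, and say that $D_1$ is {\em more DI} than $D_2$, if $\ln D_1$ is a convex function of $\ln D_2$. Two discount functions belong to the same {\em DI class} if each is more DI than the other, which happens exactly when $D_1=D_2^c$ for some $c>0$.

We call $D$ {\em smooth} if it is twice continuously differentiable on $(0,\infty)$ and $D'<0$ there. Its {\em time preference rate} and its {\em index of DI} are then
\[
r=-\frac{D'}{D}\qquad\text{and}\qquad I=-\frac{r'}{r}.
\]
A smooth discount function is DI if and only if $I\geq0$. For smooth discount functions, $D_1\succcurlyeq_{DI}D_2$ if and only if $I_1\geq I_2$ \cite{Prelec}.

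\section{Comparative DI in a Group}

\subsection{DI classes and order}

Definition~\ref{order} gives a scale on which to measure how irregularly the members of a group disagree. The assumptions of \cite{JY} and \cite{ARS} correspond to its first two levels.

\begin{lemma}\label{scale}
Let $D_1,\ldots,D_n$ be discount functions.
\begin{enumerate}[(i)]
\item If they belong to one DI class, they have order $1$.
\item If $D_1\succcurlyeq_{DI}\ldots\succcurlyeq_{DI}D_n$, they have order $2$.
\item If they are smooth, they have order $s$ if and only if any two of their rates cross at most $s-1$ times. This holds whenever every difference $I_i-I_j$ has at most $s-1$ runs.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i) the ratio $D_i/D_j=D_j^{c-1}$ is monotone. In case (ii), for $i<j$, the function $\ln(D_i/D_j)$ is a convex function of the monotone function $\ln D_j$, so it has at most two monotone pieces.

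For (iii), note that $\ln(D_i/D_j)$ has derivative $r_j-r_i$. A continuous function has at most $s$ runs exactly when its domain can be cut into at most $s$ intervals on none of which it takes both signs. This gives the equivalence. Finally, $\ln r_i-\ln r_j$ has the sign of $r_i-r_j$ and has derivative $I_j-I_i$. If it alternates in sign at $s+1$ points, then by the mean value theorem its derivative alternates in sign at $s$ points.
\end{proof}

\begin{example}\label{families}
An exponential discount function has $I=0$. The generalized hyperbolic function $(1+ht)^{-b/h}$ has $I=h/(1+ht)$, and the Weibull function $\exp(-bt^c)$ has $I=(1-c)/t$, where $b,c,h>0$. Any group of exponential and generalized hyperbolic discounters therefore has order $2$. Since
\[
\frac{h}{1+ht}-\frac{1-c}{t}=\frac{cht-(1-c)}{t(1+ht)}
\]
has at most two runs, any group drawn from all three families has order $3$.
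\end{example}

\subsection{The DI premium}

A {\em mixture} of $D_1,\ldots,D_n$ is a function $D=\sum_ip_iD_i$ with $p_i>0$ and $\sum_ip_i=1$. Symbols without a subscript will refer to the mixture. The {\em influence} of member $i$ at horizon $t$ is
\[
w_i(t)=\frac{p_iD_i(t)}{D(t)}.
\]
Suppose that the $D_i$ are smooth. Then $r=\sum_iw_ir_i$ and $w_i'=w_i(r-r_i)$. Hence $r'=\sum_iw_ir_i'-V$, where $V=\sum_iw_i(r_i-r)^2$. Dividing by $-r$ gives the decomposition found in the proof of \cite[Theorem 2]{ARS}:
\begin{equation}\label{decomp}
I=\sum_{i=1}^n\frac{w_ir_i}{r}\,I_i+Q,\qquad Q=\frac Vr\geq0.
\end{equation}
The sum is a weighted average of the individual indices, and represents the DI that the group inherits. The {\em DI premium} $Q$ is the part that aggregation creates.

The value of $Q$ at a single date can be made as large as we like by changing the unit of time. The ratio $Q/r$ does not depend on this unit. It is natural to add it up against the amount of discounting $d(-\ln D)=r\,dt$.

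\begin{definition}
For $\gamma>0$, the {\em total DI premium} with exponent $\gamma$ is
\[
T_\gamma=\int_0^\infty\left(\frac Qr\right)^{\gamma}r\,dt=\int_0^\infty r^{1-2\gamma}V^\gamma\,dt.
\]
\end{definition}

This quantity is unchanged by any smooth increasing change of the time scale that is common to all members. Only some exponents allow a bound in terms of $n$ and $s$.

\begin{example}\label{two}
Take two exponential discounters with equal weights and rates $\rho<1$ and $1$. The influence $w$ of the patient one rises from $1/2$ to $1$, with $w'=(1-\rho)w(1-w)$. Using $w$ as the variable of integration,
\[
T_\gamma=(1-\rho)^{2\gamma-1}\int_{1/2}^1\bigl(1-(1-\rho)w\bigr)^{1-2\gamma}\bigl(w(1-w)\bigr)^{\gamma-1}dw.
\]
Thus $T_{1/2}=\pi/2$ for every $\rho$. If $\gamma<1/2$, then $T_\gamma\to\infty$ as $\rho\to1$. If $\gamma\geq1$, then $T_\gamma\to\infty$ as $\rho\to0$, by Fatou's lemma. A bound can therefore exist only for $1/2\leq\gamma<1$.
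\end{example}

\section{Bounds for Mixtures of Discount Functions}

\subsection{Mixtures of smooth discount functions}

One case of our problem has been studied in another language. By a formula of Edelman and Kostlan \cite[Theorem 3.1]{EK}, the number $T_{1/2}/(2\pi)$ is the expected number of positive zeros of $\sum_i\xi_i\sqrt{p_iD_i(t)}$, where the $\xi_i$ are independent standard normal variables. When the $D_i$ are exponential, Descartes' rule of signs bounds this expectation by $(n-1)/2$, so that $T_{1/2}\leq\pi(n-1)$. For equal weights and integer rates, a theorem of Jindal, Pandey, Shukla and Zisopoulos \cite{JPSZ} on random sparse polynomials, which improves on \cite{BET}, translates into $T_{1/2}\leq4\sqrt{n-1}$.

These arguments rely on a ranking of the members by patience that is the same at all horizons. The following theorem allows the ranking to change, and covers every exponent left open by Example~\ref{two}.

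\begin{theorem}\label{main}
Let $1/2\leq\gamma<1$. Every mixture of $n$ smooth discount functions of order $s$ satisfies
\begin{equation}\label{bound}
T_\gamma\ \leq\ \frac{\pi}{\sin\pi\gamma}\,\bigl(\lambda_s(n)-1\bigr).
\end{equation}
The right-hand side is the supremum of $T_\gamma$ over all such discount functions and all weights. It remains the supremum if every $D_i$ is required to be DI and every $I_i-I_j$ to have at most $s-1$ runs. These statements also hold with $Q$ replaced by the smaller quantity $\max\{I-\max_iI_i,\,0\}$.
\end{theorem}

We derive the inequality from two lemmas about a discrete process. Write $\one_A$ for the indicator vector of $A\subseteq N$. A {\em move} $(A,a)$, where $\emptyset\neq A\subsetneq N$ and $a>0$, takes $y\in\mathbb R^n$ to $y+a\one_A$. A {\em scheme} consists of a starting point $y^0$ and moves $(A_1,a_1),\ldots,(A_m,a_m)$, which lead to points $y^1,\ldots,y^m$. It has {\em order $s$} if, for all $i\neq j$, the sequence $\one_{A_k}(i)-\one_{A_k}(j)$, $k=1,\ldots,m$, has at most $s$ runs.

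Schemes arise from functions as follows. Let $f_1,\ldots,f_n$ have order $s$, put $y_i(t)=\ln f_i(t)$, and fix finitely many dates. Let $v$ be the increment of $y$ from one of these dates to the next, and let $c_0<c_1<\ldots<c_q$ be the distinct values of its coordinates. Then
\[
v=c_0\one_N+\sum_{l=1}^q(c_l-c_{l-1})\one_{\{i\,:\,v_i\geq c_l\}}.
\]
Regard the $q$ terms of the sum as moves, and list the moves of all the increments in chronological order. This {\em induced scheme} starts at the value of $y$ at the first date and visits its value at each later date, up to a multiple of $\one_N$. A move with $i\in A$ and $j\notin A$ occurs only in an increment over which $f_i/f_j$ strictly rises. A function with $s$ monotone pieces cannot alternately rise and fall over $s+1$ successive intervals, so the induced scheme has order $s$.

The {\em lead} of $A$ at $y$ is
\[
g_A(y)=\max_{i\in A}y_i-\max_{i\notin A}y_i.
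\]
The $k$th move raises the lead of $A_k$ from $g_k=g_{A_k}(y^{k-1})$ to $g_k+a_k$. The standard argument about upper envelopes \cite{SA} counts the moves in which the lead passes through zero. We need to control near misses as well, and to do so without any loss in the constant. For this we keep an artificial ranking of the members in which a near miss is treated as a win. The device is inspired by the move-to-front rule \cite{ST} and by the accounting in Young's analysis of weighted caching \cite{Young}.

\begin{lemma}\label{window}
Let $J$ be a bounded closed interval with $0$ as an endpoint. Every scheme of order $s$ satisfies
\[
\sum_{k=1}^m\bigl|[g_k,g_k+a_k]\cap J\bigr|\ \leq\ |J|\,\bigl(\lambda_s(n)-1\bigr),
\]
where $|\cdot|$ denotes length.
\end{lemma}

\begin{proof}
Suppose first that $J=[-\delta,0]$. Splitting a move into consecutive moves with the same set changes neither the order nor the sum. We may therefore assume that each $[g_k,g_k+a_k]$ lies in one of $(-\infty,-\delta]$, $[-\delta,0]$ and $[0,\infty)$. Call the move {\em distant}, {\em close} or {\em leading}, respectively. We have to bound the sum of $a_k$ over the close moves.

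Let $z_i=\max_jy_j-y_i\geq0$ be the {\em lag} of member $i$ at the current point. A distant or close move $(A,a)$ lowers $z_i$ by $a$ for $i\in A$. A leading move raises $z_i$ by $a$ for $i\notin A$. The other lags do not change.

We maintain auxiliary numbers $e_i$ with $0\leq e_i\leq z_i$, and a list of the members along which $e_i$ is non-decreasing. Initially $e_i=z_i$. At a move $(A,a)$ we carry out three steps.
\begin{enumerate}[(a)]
\item If the move is close, let $b$ be the first member of $A$ in the list. Set $e_b=0$ and transfer $b$ to the head of the list.
\item Make the move. If it is distant or close, replace $e_i$ by $\max\{e_i-a,0\}$ for $i\in A$. If it is leading, replace $e_i$ by $e_i+a$ for $i\notin A$.
\item Sort the list by the new values of $e_i$, keeping the existing order in case of ties.
\end{enumerate}
These steps preserve $0\leq e_i\leq z_i$, since the new lags are non-negative. Some lag is always zero, so at the start of each move the head of the list has $e_i=0$.

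Consider $C=\sum_i(z_i-e_i)$, which starts at zero and is never negative. In a close move with lead $g_k$, step (a) raises $C$ by the old value
\[
e_b=\min_{i\in A}e_i\ \leq\ \min_{i\in A}z_i=-g_k\ \leq\ \delta.
\]
If $b$ was already at the head, it does not raise $C$ at all. In step (b) no term $z_i-e_i$ increases. Moreover, in a close move the term $z_b-e_b$ falls by $a$, because $e_b$ stays at zero. Hence
\begin{equation}\label{credit}
\sum_{\text{close moves}}a_k\ \leq\ \delta H,
\end{equation}
where $H$ is the number of times that step (a) changes the head of the list.

We claim that $i$ can overtake $j$ in the list only during a move with $i\in A$ and $j\notin A$. In step (a) this follows from the choice of $b$. Suppose that $j$ is ahead of $i$ before step (b), so that $e_j\leq e_i$. Step (b) preserves this inequality if both belong to $A$, if neither does, or if only $j$ does. In those cases $j$ is still ahead after step (c), which proves the claim.

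Record the head of the list at the start and after every step, and delete immediate repetitions. An alternation of $i$ and $j$ of length $s+2$ in this record would require $s+1$ overtakings in alternating directions. By the claim, $\one_{A_k}(i)-\one_{A_k}(j)$ would then have more than $s$ runs. So the record is a Davenport--Schinzel sequence of order $s$, and $H\leq\lambda_s(n)-1$. With \eqref{credit}, this settles the case $J=[-\delta,0]$.

For $J=[0,\delta]$, start at $y^m$ and apply the moves $(N\setminus A_k,a_k)$ for $k=m,\ldots,1$. This scheme has order $s$ and retraces the original one up to multiples of $\one_N$. Its move with index $k$ raises the lead of $N\setminus A_k$ from $-g_k-a_k$ to $-g_k$. The first case, applied to this scheme, gives the result.
\end{proof}

A mixture involves sums where the lead involves maxima. Accordingly, define
\[
\ell_A(y)=\ln\frac{\sum_{i\in A}e^{y_i}}{\sum_{i\notin A}e^{y_i}}
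\qquad\text{and}\qquad
K_\gamma(x)=\frac{e^{\gamma x}}{1+e^x}.
\]
We pass from $g_A$ to $\ell_A$ through the random utility representation of logit choice \cite{McFadden}.

\begin{lemma}\label{soft}
Let $0<\gamma<1$. For a scheme of order $s$, put $\ell_k=\ell_{A_k}(y^{k-1})$. Then
\[
\sum_{k=1}^m\int_{\ell_k}^{\ell_k+a_k}K_\gamma(x)\,dx\ \leq\ \frac{\pi}{\sin\pi\gamma}\,\bigl(\lambda_s(n)-1\bigr).
\]
\end{lemma}

\begin{proof}
Let $G=(G_1,\ldots,G_n)$ have independent coordinates with $\Pr(G_i\leq x)=\exp(-e^{-x})$. Then $\max_{i\in A}(y_i+G_i)$ is distributed as $\ln\sum_{i\in A}e^{y_i}+G_1$. It follows that $g_A(y+G)$ is distributed as $\ell_A(y)+L$, where $L=G_1-G_2$ has the logistic distribution function $F(x)=e^x/(1+e^x)$. For real $\delta\neq0$, the probability that $x+L$ lies between $0$ and $\delta$ is
\[
P_\delta(x)=|F(x)-F(x-\delta)|=\frac{e^x\,|e^\delta-1|}{(1+e^x)(e^\delta+e^x)}.
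\]
Apply Lemma~\ref{window} to the scheme with the same moves and the starting point $y^0+G$, and take expectations:
\begin{equation}\label{averaged}
\sum_{k=1}^m\int_{\ell_k}^{\ell_k+a_k}P_\delta(x)\,dx\ \leq\ |\delta|\,\bigl(\lambda_s(n)-1\bigr).
\end{equation}

We now express $K_\gamma$ as a positive combination of the functions $P_\delta$. Put
\[
\mu(\delta)=\frac{\sin\pi\gamma}{\pi}\cdot\frac{e^{\gamma\delta}}{|e^\delta-1|}.
\]
Euler's integral gives $\int_{\mathbb R}K_\gamma=\pi/\sin\pi\gamma$. Therefore
\begin{equation}\label{kernel}
\int_{\mathbb R}P_\delta(x)\mu(\delta)\,d\delta
=K_\gamma(x)\,\frac{\sin\pi\gamma}{\pi}\int_{\mathbb R}K_\gamma(\delta-x)\,d\delta
=K_\gamma(x).
\end{equation}
Since $\int_{\mathbb R}P_\delta(x)\,dx=|\delta|$, integrating \eqref{kernel} over $x$ shows that
\[
\int_{\mathbb R}|\delta|\,\mu(\delta)\,d\delta=\frac{\pi}{\sin\pi\gamma}.
\]
It remains to multiply \eqref{averaged} by $\mu(\delta)$ and integrate over $\delta$. All integrands are non-negative, so the changes in the order of integration are justified.
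\end{proof}

Sharpness comes from groups in which nearly all influence is handed over $\lambda_s(n)-1$ times.

\begin{proposition}\label{construction}
Let $m=\lambda_s(n)$ and $0<\varepsilon<1/2$. There is a mixture of $n$ smooth DI discount functions, with rates that are constant near $t=0$ and with every $I_i-I_j$ having at most $s-1$ runs, which has the following property. There are disjoint intervals $[t_k,t_k']$ and members $u_k$, for $k=2,\ldots,m$, such that:
\begin{enumerate}[(i)]
\item every $r_i$ is constant on $[t_k,t_k']$;
\item $w_{u_k}(t_k)\leq\varepsilon$ and $w_{u_k}(t_k')\geq1-\varepsilon$;
\item $r_{u_k}\leq\varepsilon r$ at all points of $[t_k,t_k']$ where $w_{u_k}\leq1-\varepsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
The construction is given in the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $y_i(t)=\ln(p_iD_i(t))$ and fix a compact interval in $(0,\infty)$. Cut it into finitely many pieces on each of which all the ratios $D_i/D_j$ are monotone. On any one piece the members can be labelled so that $r_{(1)}\leq\ldots\leq r_{(n)}$ throughout. For $1\leq l<n$, let $B_l$ consist of the first $l$ members in this labelling, and let $d_l=r_{(l+1)}-r_{(l)}\geq0$. On this piece,
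\begin{equation}\label{layers}
(r_1,\ldots,r_n)=r_{(1)}\one_N+\sum_{l=1}^{n-1}d_l\one_{N\setminus B_l},
\qquad
y'=-r_{(n)}\one_N+\sum_{l=1}^{n-1}d_l\one_{B_l}.
\end{equation}

We first bound the integrand of $T_\gamma$ at a fixed date. For a non-zero vector $v\geq0$, let $M(v)$ and $S(v)$ be its mean and standard deviation under the probabilities $w_i$, and put $\varphi(v)=M(v)\bigl(S(v)/M(v)\bigr)^{2\gamma}$. The function $\varphi$ is homogeneous of degree one. It is also subadditive. Indeed, if $v=\sum_lv^l$, then
\[
\frac{S(v)}{M(v)}\ \leq\ \sum_l\frac{M(v^l)}{M(v)}\cdot\frac{S(v^l)}{M(v^l)},
\]
and $x\mapsto x^{2\gamma}$ is increasing and convex because $2\gamma\geq1$. We have $\varphi(\one_N)=0$. If $W=\sum_{i\in B}w_i$, then $\ell_B(y)=\ln(W/(1-W))$, and so
\[
\varphi(\one_{N\setminus B})=W^\gamma(1-W)^{1-\gamma}=K_\gamma(\ell_B(y)).
\]
The first formula in \eqref{layers} now yields
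\begin{equation}\label{pointwise}
r^{1-2\gamma}V^\gamma=\varphi(r_1,\ldots,r_n)\ \leq\ \sum_{l=1}^{n-1}d_l\,K_\gamma(\ell_{B_l}(y)).
\end{equation}

Next divide each piece into cells of length at most $\eta$, and form the scheme induced by the endpoints of all the cells of all the pieces. It has order $s$. By the second formula in \eqref{layers}, a cell $[t,t']$ contributes the moves $(B_l,\int_t^{t'}d_l)$, with zero amounts omitted. During these moves the current point stays within $O(\eta)$ of every value of $y$ on the cell, up to a multiple of $\one_N$. The function $K_\gamma\circ\ell_{B_l}$ is Lipschitz and ignores multiples of $\one_N$. As $\eta\to0$, the sum in Lemma~\ref{soft} therefore converges to the integral of the right-hand side of \eqref{pointwise} over the compact interval. Since that interval was arbitrary, \eqref{bound} follows.

To prove sharpness, take the mixture in Proposition~\ref{construction}. It has order $s$ by Lemma~\ref{scale}. Fix $k$ and write $u=u_k$ and $w=w_u$. By (ii), the interval $[t_k,t_k']$ contains a subinterval on which $w$ passes from $\varepsilon$ to $1-\varepsilon$ and stays between these values. The covariance of $\one_{\{u\}}$ with $(r_1,\ldots,r_n)$ is $w(r_u-r)$. On this subinterval, the Cauchy--Schwarz inequality and (iii) give
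\[
V\ \geq\ \frac{w}{1-w}(r-r_u)^2\ \geq\ (1-\varepsilon)^2\frac{w}{1-w}\,r^2.
\]
Also $r\geq r-r_u=w'/w$. Summing over $k$, we obtain
\[
T_\gamma\ \geq\ \bigl(\lambda_s(n)-1\bigr)(1-\varepsilon)^{2\gamma}\int_\varepsilon^{1-\varepsilon}w^{\gamma-1}(1-w)^{-\gamma}\,dw.
\]
The integral tends to $\pi/\sin\pi\gamma$ as $\varepsilon\to0$. Finally, $I-\max_iI_i\leq Q$ always holds by \eqref{decomp}. Equality holds on the intervals just used, since there every $I_i$ is zero by (i). This proves the last assertion.
\end{proof}

Combining the theorem with Lemma~\ref{scale} and the values of $\lambda_s$ gives the following.

\begin{corollary}\label{cases}
Over mixtures of $n$ smooth discount functions with arbitrary weights, the supremum of $T_{1/2}$ is:
\begin{enumerate}[(i)]
\item $\pi(n-1)$ if they belong to one DI class;
\item $2\pi(n-1)$ if they can be ranked by $\succcurlyeq_{DI}$;
\item $\pi(\lambda_3(n)-1)=2\pi n\alpha(n)+O(n)$ if any two of their indices of DI cross at most once.
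\end{enumerate}
\end{corollary}

For $n=2$ and order $s$ the supremum is $\pi s$, so some restriction on crossings is indispensable.

Weitzman \cite{Weitzman} described the time preference rate of a mixture in the long run. The next corollary concerns its index of DI, and does not require the individual rates to converge. It should be read against the fact that $\int_0^\infty r\,dt=\infty$.

\begin{corollary}
Consider a mixture of $n$ smooth discount functions of order $s$. For $\eta>0$ let $Z=\{t: Q(t)\geq\eta r(t)\}$. Then
\[
\int_Zr\,dt\ \leq\ \frac{\pi(\lambda_s(n)-1)}{\sqrt\eta},
\]
and $\min_iI_i\leq I<\max_iI_i+\eta r$ at all positive dates outside $Z$.
\end{corollary}

\begin{proof}
We have $T_{1/2}\geq\sqrt\eta\int_Zr\,dt$. The second statement follows from \eqref{decomp}.
\end{proof}

\subsection{Mixtures of arbitrary discount functions}

An index of DI cannot be observed directly, so we turn to its counterpart for finite delays. To accept a delay from $t$ to $t+\sigma$, a decision maker needs her instantaneous utility to be multiplied by $D(t)/D(t+\sigma)$. For a delay from $t+\sigma$ to $t+2\sigma$ she needs the multiple $D(t+\sigma)/D(t+2\sigma)$. The ratio of the two multiples is
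\[
\kappa(D)=\frac{D(t)D(t+2\sigma)}{D(t+\sigma)^2}.
\]
It equals $1$ under exponential discounting, and any value above $1$ gives rise to a preference reversal. For a mixture $D$, the {\em excess ratio} of the period $[t,t+2\sigma]$ is
\[
E=\frac{\kappa(D)}{\max_i\kappa(D_i)}.
\]
Thus $E>1$ means that, over this period, the impatience of the group falls by more than that of every member.

\begin{theorem}\label{main2}
Let $D$ be a mixture of $n$ discount functions of order $s$, not necessarily differentiable. If $E_1,\ldots,E_q\geq1$ are the excess ratios of non-overlapping periods, then
\[
\sum_{j=1}^q\arccos\frac1{\sqrt{E_j}}\ \leq\ \frac\pi2\,\bigl(\lambda_s(n)-1\bigr).
\]
The constant is best possible. In fact, for every $E>1$ some such mixture has $\lambda_s(n)-1$ disjoint periods on each of which every member has a constant rate and the excess ratio is at least $E$.
\end{theorem}

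The proof rests on a geometric consequence of Lemma~\ref{soft}.

\begin{proposition}\label{length}
If positive functions $f_1,\ldots,f_n$ have order $s$ and $f=(f_1,\ldots,f_n)$, then for all dates $t_0<\ldots<t_m$ the angles between $f(t_{k-1})$ and $f(t_k)$ add up to at most $\frac\pi2(\lambda_s(n)-1)$.
\end{proposition}

\begin{proof}
The functions $f_i^2$ have order $s$. Form the scheme that they induce at the given dates. To each $y\in\mathbb R^n$ assign the unit vector $x(y)$ proportional to $(e^{y_1/2},\ldots,e^{y_n/2})$. Along the scheme this vector visits each $f(t_k)/\|f(t_k)\|$ in turn. As a move with set $A$ is carried out, we have
\[
x(y)=v\sin\theta+v'\cos\theta,\qquad\theta=\arctan e^{\ell_A(y)/2},
\]
where $v$ and $v'$ are fixed unit vectors supported on $A$ and $N\setminus A$. Since $d\theta/d\ell_A=\frac12K_{1/2}(\ell_A)$, the $k$th move turns $x(y)$ through the angle $\frac12\int_{\ell_k}^{\ell_k+a_k}K_{1/2}$. The claim follows from Lemma~\ref{soft} and the triangle inequality for angles.
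\end{proof}

\begin{proof}[Proof of Theorem~\ref{main2}]
Let $f_i=\sqrt{p_iD_i}$. The angle $\theta$ between $f(t)$ and $f(t+2\sigma)$ satisfies $\cos\theta=\sum_i\sqrt{w_i(t)w_i(t+2\sigma)}$. Writing $D(t+\sigma)=\sum_ip_iD_i(t+\sigma)$, we find that
\begin{equation}\label{cosine}
\frac1{\sqrt{\kappa(D)}}=\sum_{i=1}^n\frac{\sqrt{w_i(t)w_i(t+2\sigma)}}{\sqrt{\kappa(D_i)}}\ \geq\ \frac{\cos\theta}{\sqrt{\max_i\kappa(D_i)}}.
\end{equation}
Hence $\arccos E^{-1/2}\leq\theta$ for a period with excess ratio $E\geq1$. The inequality follows by applying Proposition~\ref{length} to the endpoints of the periods.

On each interval $[t_k,t_k']$ of Proposition~\ref{construction} all the $\kappa(D_i)$ equal $1$, so \eqref{cosine} is an equality. By (ii), member $u_k$ contributes at most $\sqrt\varepsilon$ to $\cos\theta$. By (ii) and the Cauchy--Schwarz inequality, so do all the others together. The excess ratio is therefore at least $1/(4\varepsilon)$, and $\varepsilon$ may be taken arbitrarily small.
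\end{proof}

For instance, a couple from one DI class cannot have three non-overlapping periods with excess ratios above $4/3$, whatever their weights, since $\arccos\sqrt{3/4}=\pi/6$. More generally, we have the following count.

\begin{corollary}
A mixture of $n$ discount functions of order $s$ has at most $2(\lambda_s(n)-1)$ non-overlapping periods with excess ratio at least $2$. For every $E\geq\lambda_s(n)^2$, the greatest possible number of non-overlapping periods with excess ratio at least $E$ is exactly $\lambda_s(n)-1$.
\end{corollary}

\begin{proof}
The first statement holds because $\arccos2^{-1/2}=\pi/4$. For the second, let $m=\lambda_s(n)\geq2$. Then $E^{-1/2}\leq1/m<\sin(\pi/(2m))$, so $m\arccos E^{-1/2}>\frac\pi2(m-1)$. By Theorem~\ref{main2} there cannot be $m$ such periods, while there can be $m-1$.
\end{proof}

\subsection{Mixtures with prescribed weights}

The groups in Proposition~\ref{construction} have very unequal weights. Prescribing the weights, for example making them equal, costs at most one level of the scale. In particular, the superlinear growth survives under equal weights when $s\geq4$.

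\begin{proposition}\label{fixed}
Let $s\geq2$ and $1/2\leq\gamma<1$, and fix positive weights $q_1,\ldots,q_n$ with sum $1$. Over mixtures with these weights of smooth discount functions of order $s$,
\[
\frac{\pi}{\sin\pi\gamma}\bigl(\lambda_{s-1}(n)-1\bigr)\ \leq\ \sup T_\gamma\ \leq\ \frac{\pi}{\sin\pi\gamma}\bigl(\lambda_s(n)-1\bigr).
\]
\end{proposition}

\begin{proof}
Only the lower bound is new. Take rates $r_i$ and weights $p_i$ from Proposition~\ref{construction}, with $s-1$ in place of $s$. Let $\psi$ be an infinitely differentiable non-increasing function on $[0,1]$ with $\psi(0)=1$ which vanishes near $1$. Define new rates by $\tilde r_i(t)=r_i(0)+b_i\psi(t)$ for $t\leq1$, and $\tilde r_i(t)=r_i(t-1)$ for $t\geq1$. Here
\[
b_i\int_0^1\psi=c+\ln\frac{q_i}{p_i}-r_i(0),
\]
with $c$ so large that every $b_i\geq0$. Then $q_i\tilde D_i(1)=e^{-c}p_i$. After time $1$ the new mixture has the rates and influences of the old one, delayed by one unit, so its total premium is at least as large. Each $\tilde r_i-\tilde r_j$ is monotone on $[0,1]$, and hence has at most one more run than $r_i-r_j$. The new discount functions thus have order $s$. Now let $\varepsilon\to0$, as in the proof of Theorem~\ref{main}.
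\end{proof}

\section{Discussion}

Anchugina, Ryan and Slinko \cite{ARS} bounded the DI of a group from below. We have found the exact upper limit on the total DI that aggregation adds, for smooth discount functions with a given bound on crossings and with unrestricted weights. The limit is approached when the members take turns as near-dictators. No gain is possible from having many of them share influence at once.

The results carry over to lifetime distributions, with survival functions in place of discount functions and failure rates in place of time preference rates. Pooling populations tends to make the failure rate decrease \cite{Proschan}, and it can do so even when every component has an increasing failure rate \cite{GS}. Our upper bounds do not assume that the individual rates are monotone. They therefore limit this pooling effect for any $n$ smooth components whose failure rates cross pairwise at most $s-1$ times.

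Proposition~\ref{length} also gives a version of Descartes' rule that holds on average and needs only a pairwise hypothesis. Let $f_1,\ldots,f_n$ be positive continuously differentiable functions of order $s$, and let $\xi_1,\ldots,\xi_n$ be independent standard normal variables. By \cite[Theorem 3.1]{EK}, the expected number of zeros of $\sum_i\xi_if_i$ is the length of the curve $f/\|f\|$ divided by $\pi$. It is therefore at most $(\lambda_s(n)-1)/2$. The functions $\sqrt{p_iD_i}$ from Proposition~\ref{construction} show that this cannot be improved.

Two questions remain open. Proposition~\ref{fixed} does not determine the supremum for prescribed weights. We also do not know whether superlinear growth can occur within the parametric families of Example~\ref{families}, for which we have proved only the upper bound.

\section{Appendix}

\subsection{Two lemmas on Davenport--Schinzel sequences}

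It is classical that every Davenport--Schinzel sequence is realized by the envelope of functions with a bounded number of pairwise intersections \cite{SA}. We need a realization in which the crossings of the indices of DI are controlled as well.

Fix a Davenport--Schinzel sequence $u_1,\ldots,u_m$ of order $s$ with $m=\lambda_s(n)$. For $s=1$ take $1,2,\ldots,n$, and for $s=2$ take $1,2,\ldots,n,\ldots,2,1$. Every member occurs in the sequence, since a missing one could be appended. Let $i^-$ and $i^+$ be the positions of the first and last occurrences of $i$. The set of members who are {\em waiting} at position $k$ is
\[
S_k=\{\,i\neq u_k\ :\ i^-<k<i^+\,\}.
\]

\begin{lemma}\label{waiting}
For $i\neq j$, the sequence $\one_{S_k}(i)-\one_{S_k}(j)$, $k=1,\ldots,m$, has at most $s-1$ runs.
\end{lemma}

\begin{proof}
If $s=1$, every $S_k$ is empty. Let $s\geq2$, denote the sequence by $\sigma_k$, and assume that $i^-<j^-$. If $i^+<j^-$, then $\sigma_k$ has at most two runs. This is enough when $s\geq3$, and the case does not arise for our sequence of order $2$.

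Otherwise $j^-<i^+$. Put $h=\min\{i^+,j^+\}$. For $j^-\leq k\leq h$, each of $i$ and $j$ is waiting unless it equals $u_k$. On this range $\sigma_k=1$ if $u_k=j$, $\sigma_k=-1$ if $u_k=i$, and $\sigma_k=0$ otherwise. For $k<j^-$ member $j$ is not waiting, so $\sigma_k$ is $0$ or $\sigma_{j^-}$. For $k>h$ member $u_h$ is not waiting, so $\sigma_k$ is $0$ or $\sigma_h$.

The number of runs is thus the length of an alternation of $i$ and $j$ within positions $j^-,\ldots,h$ which begins with $j$ and ends with $u_h$. This alternation can be extended on the left by the first occurrence of $i$. It can be extended on the right by the last occurrence of whichever of $i$ and $j$ is not $u_h$. The extended alternation has length at most $s+1$, so there are at most $s-1$ runs.
\end{proof}

\begin{lemma}\label{levels}
For every $M>0$ there are $x^1,\ldots,x^m\in\mathbb R^n$ and $c_1,\ldots,c_{m-1}\geq0$ such that $x^{k+1}=x^k+c_k\one_{S_k}$ for $k<m$, and
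\begin{equation}\label{gap}
x^k_i\leq x^k_{u_k}-M\qquad\text{whenever } i\neq u_k \text{ and } i^-<k.
\end{equation}
\end{lemma}

\begin{proof}
The vectors are determined by $x^m$ and the numbers $c_k$, and $x_i^k=x_i^m$ whenever $k\geq i^+$. We make the choices in stages $k=m,m-1,\ldots,1$. After stage $k$, the value $x_i^j$ will be determined for all $j\geq k$ and all $i$ with $i^+\geq k$.

At stage $m$ put $x^m_{u_m}=0$. At stage $k<m$, if $k$ is the last position of $u_k$, first choose $x^m_{u_k}$ so that $x^m_{u_k}\leq x^j_{u_j}-M$ for all $j>k$. Then, in either case, choose $c_k\geq0$ so large that
\[
x_i^{k+1}-c_k\leq x^{k+1}_{u_k}-M\qquad\text{for all } i\in S_k.
\]
Since $u_k\notin S_k$, this is \eqref{gap} for $i\in S_k$. Any other $i$ in \eqref{gap} has $i^+<k$, and for such $i$ the inequality is secured by the choice of $x_i^m$ at stage $i^+$.
\end{proof}

\subsection{Proof of Proposition~\ref{construction}}

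Apply Lemma~\ref{levels} with $e^M=2/\varepsilon^2$, and put $c_m=0$. Fix an infinitely differentiable non-decreasing function $\chi$ on $[0,1]$ which equals $0$ near $0$ and $1$ near $1$. Let $t_1=0$ and $t_{k+1}=t_k'+1$, where the dates $t_k'>t_k$ will be chosen below. Define
\[
-\ln r_i(t)=
\begin{cases}
x_i^k, & t_k\leq t\leq t_k',\\
x_i^k+c_k\one_{S_k}(i)\,\chi(t-t_k'), & t_k'\leq t\leq t_{k+1},
\end{cases}
\]
for $k=1,\ldots,m$, and keep the rates constant after $t_{m+1}$. Then $D_i(t)=\exp(-\int_0^tr_i)$ is a smooth discount function, and (i) holds. The index $I_i$ equals $c_k\one_{S_k}(i)\chi'(t-t_k')$ on $[t_k',t_{k+1}]$ and vanishes elsewhere. Hence every $D_i$ is DI, and by Lemma~\ref{waiting} every $I_i-I_j$ has at most $s-1$ runs.

We choose the dates $t_k'$ and positive weights $p_i$ in stages $k=1,\ldots,m$, and normalize the weights at the end. Let $\theta=\varepsilon/(2n)$. At stage $k$ the discount functions are already determined on $[0,t_k]$. If $k$ is the first position of $u_k$, choose $p_{u_k}>0$ so small that
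\begin{equation}\label{newcomer}
p_{u_k}D_{u_k}\leq\theta\,p_jD_j\quad\text{on }[0,t_k]\quad\text{for all } j \text{ with } j^-<k.
\end{equation}
Then, in either case, choose $t_k'$ so large that
\begin{equation}\label{dominant}
p_iD_i\leq\theta\,p_{u_k}D_{u_k}\quad\text{at the dates } t_k' \text{ and } t_k'+1
\end{equation}
for all $i\neq u_k$ with $i^-<k$. This is possible because, by \eqref{gap}, each such $i$ has a strictly higher rate than $u_k$ on $[t_k,t_k']$, while the discounting over $[t_k',t_k'+1]$ does not depend on $t_k'$.

For members with $i^->k$, inequality \eqref{dominant} follows from \eqref{newcomer} at stage $i^-$. So $w_{u_k}\geq1-\varepsilon$ at both $t_k'$ and $t_{k+1}$. As adjacent terms of the sequence are different, this proves (ii).

By \eqref{newcomer}, the members with $i^->k$ have total influence at most $\varepsilon/2$ throughout $[t_k,t_k']$. Wherever $w_{u_k}\leq1-\varepsilon$ on this interval, the members $i\neq u_k$ with $i^-<k$ therefore have total influence at least $\varepsilon/2$. By \eqref{gap} their rates are at least $e^Mr_{u_k}$. Hence $r\geq\frac\varepsilon2e^Mr_{u_k}=r_{u_k}/\varepsilon$, which is (iii). \qed

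\end{document}
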